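\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof for Reward-Free Reinforcement Learning\\ in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reward-free reinforcement learning (RL), an agent explores once and must then plan for rewards it has never seen. The main theorem of Wang, Du, Yang and Salakhutdinov (2020) states that $O(d^3H^6\log(dH/(\delta\varepsilon))/\varepsilon^2)$ episodes suffice in a linear Markov decision process of dimension $d$ and horizon $H$. We give a short, self-contained proof. It treats the value function computed during exploration as an error bar for all rewards at once, and it needs no self-normalized inequality, no auxiliary control problems and no regret martingale. It also delivers the single logarithm in the stated bound, where the original argument gives two. The proof applies to the original algorithm except in a low-accuracy range, in which we show that this algorithm can fail. There the stated sample complexity is attained by variants that the same lemmas cover.
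\end{abstract}

\section{Introduction}
An RL agent has to gather information about its environment before it can act well. The reward-free setting of \citet{jin2020reward} isolates this task: the agent first collects trajectories without a reward, and later uses them to find a near-optimal policy for any reward it is handed.

For linear Markov decision processes (MDPs), the basic result is Theorem~3.1 of \citet{wang2020}. It states that $O(d^3H^6\iota/\varepsilon^2)$ episodes suffice for accuracy $\varepsilon$ and failure probability $\delta$, where $\iota=\log(dH/(\delta\varepsilon))$. Its proof builds on the regret analysis of \citet{jin2020provably}, which in turn rests on the self-normalized inequality of \citet{abbasi2011}. It sets up a control problem with an artificial reward in each episode, proves optimism for these problems, bounds their values by a regret decomposition, and proves optimism again for the planner. This suggests a question.
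\begin{center}
\emph{How much of the machinery of regret analysis does reward-free RL in linear MDPs need?}
\end{center}

\paragraph{Our Contributions.}
We prove the theorem from Hoeffding's lemma, Azuma's inequality and elementary linear algebra. The argument, in Section~\ref{sec:analysis} and Appendix~\ref{app:lemmas}, has three steps.
\begin{itemize}
\item \textbf{A scalar Chernoff bound controls every regression.} One grid covers the value functions together with the regression error. This replaces the self-normalized inequality and the covering and weight-norm lemmas.
\item \textbf{One comparison links the two phases.} The planner's error is at most three times the explorer's value function, state by state. This replaces the auxiliary control problems, both optimism arguments, and one of the two applications of Azuma's inequality.
\item \textbf{A potential argument shows that the error bar shrinks.} The usual determinant bound gives $\widetilde O(d^3H^4/\varepsilon^2)$ episodes at once. A telescoping trace then removes a logarithm.
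\end{itemize}

The trace is needed only because the stated theorem is stronger than its original proof. The last display in the proof of Lemma~3.1 of \cite{wang2020} merges a product of two logarithms into one, so that argument yields $O(d^3H^6\iota\log K/\varepsilon^2)$, where $K$ is the number of episodes. We obtain the stated bound, for the algorithm analyzed in \cite{wang2020} and with its parameters, whenever $\varepsilon\log(d\iota)\le H^3$. Section~\ref{sec:lower} shows that this condition cannot be dropped for that algorithm.

The stated sample complexity is nevertheless achievable without the condition. A larger ridge parameter suffices unless $d>\exp(H^3/\varepsilon)$, and Appendix~\ref{app:variant} handles that last case. The variant used there solves a nonconvex program, and we do not claim that it runs in polynomial time.

\subsection{Related Work}
The closest analyses are those of \citet{wang2020}, of \citet{miryoosefi2022}, whose version carries the factor $\iota^2$, and of \citet[Appendix~D]{chen2022}, who reach $\widetilde O(d^3H^4/\varepsilon^2)$ by changing the exploration reward. The exponent $H^4$ is therefore not new. Better dependence on $d$ is known through more elaborate methods. \citet{wagenmaker2022} obtain the leading term $\widetilde O(d^2H^5/\varepsilon^2)$ by calling a regret minimizer at many scales, and \citet{hu2023} obtain $\widetilde O(d^2H^4/\varepsilon^2)$ by variance-aware exploration. \citet{zanette2020reward} treat a wider model under an explorability assumption.

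Each of our steps has a precedent. The view of the exploration value as a bound on the error for all rewards is due to \citet{kaufmann2021}, for tabular MDPs. Our class of value functions is that of \cite{jin2020provably}, and the treatment of least squares by a scalar exponential moment and a net follows \citet{russo2013}. The determinant bound is the elliptical potential lemma \cite[Lemma~11]{abbasi2011}. Behind the trace bound is the case $p=2$ of the potential inequality of \citet{carpentier2020}, in a different basis. \citet{benyahmed2026} also remove a logarithm by using epochs and a bounded potential, in a study of linear bandits. Appendix~\ref{app:variant} borrows the global optimization of \citet{zanette2020learning}.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$, $\|x\|_A=\sqrt{x^\top Ax}$ and $[t]_0^H=\min\{H,\max\{0,t\}\}$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/3$, so $\iota\ge1$.

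\subsection{Episodic Reinforcement Learning}
An MDP has a state space $\cS$, a finite action set $\cA$, a horizon $H$, an initial distribution $\nu$ and transition kernels $P_1,\dots,P_H$. Let $P_hV(s,a)$ be the mean of $V$ under $P_h(\cdot\mid s,a)$. For rewards $r_h:\cS\times\cA\to[0,1]$ and a policy $\sigma=(\sigma_h:\cS\to\cA)_{h\in[H]}$, set
\[
V^\sigma_{H+1}=0,\qquad Q_h^\sigma=r_h+P_hV^\sigma_{h+1},\qquad V_h^\sigma(s)=Q_h^\sigma(s,\sigma_h(s)).
\]
We denote by $\pi^*$ an optimal policy, so that $V_h^{\pi^*}(s)=\max_aQ_h^{\pi^*}(s,a)$, and by $\EE_\sigma$ the expectation over a trajectory of $\sigma$.

\subsection{Linear Function Approximation}
The agent knows a feature map $\phi:\cS\times\cA\to\RR^d$ with $\|\phi\|\le1$.
\begin{asmp}[Linear MDP]\label{asmp}
For each $h$ there is an $\RR^d$-valued signed measure $\mu_h$ such that $P_h(\cdot\mid s,a)=\ip{\phi(s,a)}{\mu_h(\cdot)}$, and $\|\int f\,d\mu_h\|\le\sqrt d$ for all $f:\cS\to[0,1]$.
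\end{asmp}
The last condition is the normalization of $\mu_h$ in the form used in \cite{wang2020}. With $w_h(V)=\int V\,d\mu_h$ we have $P_hV=\ip{\phi}{w_h(V)}$. Taking $V=1$ shows that $\phi$ never vanishes. A reward $r$ is \emph{linear} if $r_h=\ip{\phi}{\eta_h}\in[0,1]$ with $\|\eta_h\|\le\sqrt d$.

\subsection{Reward-Free RL}
The agent collects $K$ trajectories $(s_1^k,a_1^k,\dots,s_{H+1}^k)$, $k\in[K]$, and sees no rewards. Given $r$, it then outputs a policy $\pi$ without further interaction. This policy is $\varepsilon$-optimal if
\[
\gap(r):=\EE_{s\sim\nu}\big[V_1^{\pi^*}(s)-V_1^{\pi}(s)\big]\le\varepsilon .
\]
We write $\EE_k$ for the expectation given the first $k-1$ episodes.

\paragraph{Probabilistic Tools.}
We use two standard facts \cite{hoeffding1963,azuma1967}. \emph{Hoeffding's lemma:} if $\xi$ has mean zero and lies in an interval of length $M$, then $\EE e^{t\xi}\le e^{t^2M^2/8}$ for all real $t$. \emph{Azuma's inequality:} if $n$ successive adapted variables $D_k$ lie in an interval of length $M$, then $\sum\EE_kD_k\le\sum D_k+M\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

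\section{Reward-Free RL for Linear MDPs}\label{sec:main}
\subsection{The Algorithm}\label{sec:algo}
Fix $\lambda,\beta\ge1$. Put $\phi_h^k=\phi(s_h^k,a_h^k)$, and for $k\in[K+1]$ define
\begin{align*}
\Lambda_h^k&=\lambda I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,
& b_h^k&=\beta\|\phi\|_{(\Lambda_h^k)^{-1}},\\
\widehat w_h^k(V)&=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau V(s_{h+1}^\tau),
&\widehat P_h^kV&=\ip{\phi}{\widehat w_h^k(V)}.
\end{align*}
The bonus $b_h^k$ is nonincreasing in $k$. If $0\le V\le H$, then $\|\widehat w_h^k(V)\|\le KH$.

\paragraph{Exploration Phase.}
In episode $k$, start from $W^k_{H+1}=0$ and compute
\[
W_h^k(s)=\max_a\,\min\big\{H,\ \widehat P_h^kW_{h+1}^k+(1+1/H)\,b_h^k\big\}(s,a).
\]
Run the policy $\pi^k$ that takes the maximizing actions.

\paragraph{Planning Phase.}
Given $r$, start from $V_{H+1}=0$ and compute
\[
Q_h=\min\big\{H,\ r_h+\widehat P_h^{K+1}V_{h+1}+b_h^{K+1}\big\},\qquad V_h(s)=\max_aQ_h(s,a).
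\]
Return the greedy policy $\pi$. In both phases ties may be broken by any fixed rule.

\medskip
For $\lambda=1$ this is the algorithm analyzed in \cite{wang2020}, where $b_h^k/H$ is the exploration reward. The pseudocode there also caps the bonus at $H$. Its analysis (the function class in Lemma~A.1, and the optimism step) works with the uncapped bonus, and so do we.

\subsection{Analysis}\label{sec:analysis}
\begin{thm}\label{thm:main}
Let $c$ be a sufficiently large absolute constant and $K=\lceil c^3d^3H^6\iota/\varepsilon^2\rceil$. Under Assumption~\ref{asmp}, there is an algorithm that explores for $K$ episodes and, with probability at least $1-\delta$, returns $\varepsilon$-optimal policies for all linear rewards simultaneously. If $1\le\lambda\le\iota$ and $\varepsilon\log(d\iota/\lambda)\le H^3$, the algorithm of Section~\ref{sec:algo} with $\beta=c\,dH\sqrt\iota$ has this property.
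\end{thm}

Set $R=2dHK\beta$ and $L=\log(1+K/\lambda)$. Until the last step, all we use about the parameters is
\begin{equation}\label{eq:beta}
\beta^2\ge54H^2\big(\lambda d+d^2\log(R/\delta)\big).
\end{equation}
The values in the theorem satisfy this for large $c$, since $\log(R/\delta)=O(\iota+\log c)$.

We need three lemmas, all proved in Appendix~\ref{app:lemmas}. The first says that the bonus dominates the regression error. Let $\cV$ consist of the functions
\[
V_{w,B}(s)=\max_a\big[\ip{\phi(s,a)}{w}+\|B\phi(s,a)\|\big]_0^H ,
\]
where $w\in\RR^d$ and $B\in\RR^{d\times d}$ have entries in $[-R,R]$.

\begin{lem}\label{lem:reg}
For any exploration rule, with probability at least $1-\delta/2$, all $k\in[K+1]$, $h\in[H]$ and $V\in\cV$ satisfy
\[
\|\widehat w_h^k(V)-w_h(V)\|_{\Lambda_h^k}\le\beta/2,\qquad\text{and hence}\qquad|\widehat P_h^kV-P_hV|\le b_h^k/2 .
\]
\end{lem}

The second lemma is deterministic. It shows that $U_k=\EE_{s\sim\nu}W_1^k(s)$ is an error bar for every reward, and that episode $k$ collects a large bonus on average if $U_k$ is large. Let
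\[
X_k=\sum_{h}\min\{H,b_h^k(s_h^k,a_h^k)\}\in[0,H^2].
\]

\begin{lem}\label{lem:compare}
On the event of Lemma~\ref{lem:reg}, for every $k\in[K]$, linear reward $r$ and policy $\sigma$,
\[
\text{\rm(a)}\ \ U_k\le3\,\EE_kX_k,\qquad
\text{\rm(b)}\ \ \gap(r)\le6U_k,\qquad
\text{\rm(c)}\ \ \EE_\sigma\min\Big\{H,\sum_hb_h^k(s_h,a_h)\Big\}\le3U_k .
\]
\end{lem}

The third lemma limits the bonus that any sequence of features can collect.

\begin{lem}\label{lem:pot}
Fix $h\in[H]$ and $n\in[K]$. Let $y_h^k=\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}$ and $z_h^k=\|\phi_h^k\|_{(\Lambda_h^n)^{-1}}$. Then
\[
\text{\rm(a)}\ \ \sum_{k=1}^K(y_h^k)^2\le2dL,\qquad\qquad
\text{\rm(b)}\ \ \sum_{k=n}^K\frac{(y_h^k)^4}{(z_h^k)^2}\le2d .
\]
\end{lem}

\paragraph{The Bound up to Logarithms.}
Lemma~\ref{lem:pot}(a) and Cauchy--Schwarz give $\sum_kX_k\le\beta H\sqrt{2dLK}$. Since $\beta^2\ge H^2\log(2/\delta)$, Azuma's inequality shows that for any exploration rule, with probability at least $1-\delta/2$,
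\begin{equation}\label{eq:basic}
\min_{k\le K}\EE_kX_k\le\beta H\big(\sqrt{2dL}+1\big)/\sqrt K .
\end{equation}
By Lemma~\ref{lem:compare}(a,b), every $\gap(r)$ is at most $18$ times this quantity. Thus $\widetilde O(d^3H^4/\varepsilon^2)$ episodes suffice, which already improves on what the original argument establishes. Lemmas~\ref{lem:compare}(c) and~\ref{lem:pot}(b) serve only to remove $L$ from the leading term, as follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the second assertion. Let
\[
m_n=\min_{k\le n}U_k,\qquad\gamma_n=\beta H\sqrt{d/n}+\beta^2dHL/n .
\]
Fix $n\le K/2$. For $n<k\le2n$, let $Z_k=\min\{H,\beta\sum_hz_h^k\}$, the bonus of episode $k$ as measured at time $n$. By AM--GM and then Cauchy--Schwarz,
\[
X_k-\frac{Z_k}{36}\le\frac{9(\beta\sum_hy_h^k)^2}{Z_k}
\le\frac{9\beta(\sum_hy_h^k)^2}{\sum_hz_h^k}+\frac{9\beta^2(\sum_hy_h^k)^2}{H}
\le9\sum_h\Big(\beta\frac{(y_h^k)^2}{z_h^k}+\beta^2(y_h^k)^2\Big).
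\]
By Lemma~\ref{lem:pot}, the sum over these $k$ is at most $9H(\beta\sqrt{2dn}+2\beta^2dL)$. Apply Azuma's inequality with $M=2H^2$ and failure probability $\delta/(2K)$. Its deviation term is at most $\beta H\sqrt n$ by \eqref{eq:beta}. So with probability at least $1-\delta/2$, for all $n\le K/2$,
\[
\frac1n\sum_{n<k\le2n}\EE_k\Big[X_k-\frac{Z_k}{36}\Big]\le18\gamma_n .
\]
Suppose that the event of Lemma~\ref{lem:reg} holds too. Lemma~\ref{lem:compare}(a) gives $\EE_kX_k\ge m_{2n}/3$. Lemma~\ref{lem:compare}(c) with $\sigma=\pi^k$ gives $\EE_kZ_k\le3m_n$, because $b_h^n\le b_h^j$ for all $j\le n$. Hence
\[
m_{2n}\le m_n/4+54\gamma_n .
\]
As $m_1\le H\le\gamma_1$ and $\gamma_n\le2\gamma_{2n}$, induction yields $m_n\le216\gamma_n$ for every power of two $n\le K$. Taking the largest such $n$ and using Lemma~\ref{lem:compare}(b), we get, for all linear $r$,
\[
\gap(r)=O(\gamma_K)=O\Big(\frac{\varepsilon}{\sqrt c\,H}+\frac{\varepsilon^2L}{cH^3}\Big).
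\]
Here $L=O(\log c+\log(d\iota/\lambda)+\log(H/\varepsilon))$. The hypothesis and $\varepsilon\log(H/\varepsilon)\le H$ give $\varepsilon L=O(H^3\log c)$, so $\gap(r)\le\varepsilon$ for large $c$.

Choosing $\lambda=\iota$ proves the first assertion when $\varepsilon\log d\le H^3$. Appendix~\ref{app:variant} proves it otherwise.
\end{proof}

\section{Lower Bound for the Original Algorithm}\label{sec:lower}
This section is not used in the proof of Theorem~\ref{thm:main}. It explains the condition in the second assertion.

\begin{thm}\label{thm:lower}
Let $H=\lambda=1$, $d\ge4$, $\beta\ge2$ and $\varepsilon\le1/2$, and let ties be broken in favor of the first action. There are a linear MDP and a linear reward $r$ for which the algorithm of Section~\ref{sec:algo} has $\gap(r)=2\varepsilon$ with probability at least $3/4$ whenever
\[
K\le(d-3)\beta^2\lfloor\log_2\beta\rfloor/(8\varepsilon).
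\]
The same holds if the bonus is capped at $H$.
\end{thm}

For $H=1$, the parameters of \cite{wang2020} are $\beta=c_\beta d\sqrt\iota$ and $K=c_Kd^3\iota/\varepsilon^2$. They satisfy this inequality once $\varepsilon\log(d\iota)$ exceeds a constant depending on $c_\beta$ and $c_K$. So at $H=1$ our condition is sharp up to a constant factor. In the hard instance, each direction of the feature space is offered at $\lfloor\log_2\beta\rfloor$ different lengths. Truncation at $H$ makes them look equally attractive, and the explorer spends about $\beta^2$ visits on each. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}
The reward-free guarantee for linear MDPs follows from a scalar concentration bound, a comparison of two Bellman recursions and a potential argument. One question left open here is whether an equally short proof gives the single-logarithm bound for a polynomial-time algorithm when $d>\exp(H^3/\varepsilon)$.

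\appendix
\section{Proofs of the Lemmas in Section~\ref{sec:main}}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:reg}}
Fix $k$ and $h$, and write $\Lambda=\Lambda_h^k$. For $V=V_{w,B}\in\cV$ and $x\in[-R,R]^d$, let
\[
g_\tau=\ip{x}{\phi_h^\tau},\qquad\xi_\tau=V(s_{h+1}^\tau)-P_hV(s_h^\tau,a_h^\tau),\qquad
F(x,w,B)=\sum_{\tau<k}(4g_\tau\xi_\tau-2g_\tau^2).
\]
Given the history up to $a_h^\tau$, the number $g_\tau$ is fixed, and $\xi_\tau$ has mean zero and lies in an interval of length $H$. Hoeffding's lemma with $t=4g_\tau/H^2$, applied term by term, gives $\EE\exp(F/H^2)\le1$ for each fixed $(x,w,B)$.

The triple $(x,w,B)$ has $p=d^2+2d$ coordinates. If each moves by at most $\rho$, then $g_\tau$ moves by at most $d\rho$ and $\xi_\tau$ by at most $4d\rho$. Since $|g_\tau|\le dR$ and $|\xi_\tau|\le R$, the sum $F$ moves by at most $24d^2KR\rho\le6R^3\rho$. So a grid with $\lceil6R^4\rceil\le R^7$ points per coordinate determines $F$ to within $1$. Apply Markov's inequality, with a union bound over the grid and the $H(K+1)\le R^2/2$ pairs $(k,h)$. With probability at least $1-\delta/2$, for all $k,h,x,w,B$,
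\[
F\le1+H^2\log(R^{7p+2}/\delta)\le9pH^2\log(R/\delta).
\]

Now let $v=w_h(V)$ and choose $x=\widehat w_h^k(V)-v$. This is allowed because $\|x\|\le KH+H\sqrt d\le R$. The definition of $\widehat w_h^k$ gives $\Lambda x=\sum_\tau\phi_h^\tau\xi_\tau-\lambda v$. Therefore
\[
4\|x\|_\Lambda^2=F+2\sum_\tau g_\tau^2-4\lambda\ip{x}{v}\le F+2\|x\|_\Lambda^2+2\lambda\|v\|^2 .
\]
Thus $4\|x\|_\Lambda^2\le18pH^2\log(R/\delta)+4\lambda dH^2\le\beta^2$, by \eqref{eq:beta} and $p\le3d^2$. The pointwise bound follows by Cauchy--Schwarz. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}
All $W_h^k$ and $V_h$ lie in $\cV$, by backward induction from $0\in\cV$. Indeed, if the function at level $h+1$ is in $\cV$, then Lemma~\ref{lem:reg} makes its prediction plus bonus nonnegative, so clipping at $0$ changes nothing. The parameters at level $h$ satisfy $\|w\|\le KH+\sqrt d\le R$ and $\|B\|\le2\beta\le R$. Lemma~\ref{lem:reg} therefore gives
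\begin{equation}\label{eq:sandwich}
\max_a\min\big\{H,\ P_hW_{h+1}^k+\tfrac12b_h^k\big\}(s,a)\ \le\ W_h^k(s)\ \le\ \big(P_hW_{h+1}^k+3\min\{H,b_h^k\}\big)(s,\pi_h^k(s)).
\end{equation}
Taking expectations of the upper bound along $\pi^k$ proves (a).

By backward induction, the lower bound shows that $F_h\le3W_h^k$ for any functions satisfying
\begin{equation}\label{eq:sub}
F_{H+1}=0,\qquad F_h(s)\le\max_a\min\big\{H,\ P_hF_{h+1}+\tfrac32b_h^k\big\}(s,a).
\end{equation}

For (b), take $F_h=|V_h-V_h^\sigma|$ with $\sigma\in\{\pi,\pi^*\}$. Then $F_h(s)\le\max_a|Q_h-Q_h^\sigma|(s,a)$: for $\sigma=\pi$ both values are taken at the same action, and for $\sigma=\pi^*$ both are maxima. Since $Q_h$ and $Q_h^\sigma$ lie in $[0,H]$, their distance is at most $H$. Truncation can only bring $Q_h$ closer to $Q_h^\sigma$, so also
\[
|Q_h-Q_h^\sigma|\le\big|\widehat P_h^{K+1}V_{h+1}+b_h^{K+1}-P_hV_{h+1}^\sigma\big|\le P_hF_{h+1}+\tfrac32b_h^{K+1}.
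\]
As $b_h^{K+1}\le b_h^k$, condition \eqref{eq:sub} holds. Thus $V_1^\pi$ and $V_1^{\pi^*}$ are both within $3W_1^k$ of $V_1$.

For (c), take $F_h(s)=\EE_\sigma[\min\{H,\sum_{j\ge h}b_j^k(s_j,a_j)\}\mid s_h=s]$. This is at most $H$ and at most $(b_h^k+P_hF_{h+1})(s,\sigma_h(s))$, so \eqref{eq:sub} holds again. \qed

\subsection{Proof of Lemma~\ref{lem:pot}}
Drop $h$ and write $k$ as a subscript. Note that $y_k\le1$, so $y_k^2\le2\log(1+y_k^2)$.

(a) We have $\det\Lambda_{k+1}=(1+y_k^2)\det\Lambda_k$, with $\Lambda_1=\lambda I$ and $\Lambda_{K+1}\preceq(\lambda+K)I$. Hence $\sum_k\log(1+y_k^2)\le dL$.

(b) Cauchy--Schwarz gives $y_k^2=\ip{\phi_k}{\Lambda_k^{-1}\phi_k}\le z_k\|\Lambda_k^{-1}\phi_k\|_{\Lambda_n}$. By the Sherman--Morrison formula,
\[
\tr(\Lambda_n\Lambda_k^{-1})-\tr(\Lambda_n\Lambda_{k+1}^{-1})=\frac{\|\Lambda_k^{-1}\phi_k\|_{\Lambda_n}^2}{1+y_k^2}\ge\frac{y_k^4}{2z_k^2}.
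\]
The trace equals $d$ at $k=n$ and stays positive, so summing proves the claim. \qed

\section{Reward-Free RL when $\varepsilon\log d>H^3$}\label{app:variant}
Keep $K$ as in Theorem~\ref{thm:main} and take $\lambda=\iota$. Now $H^3/\varepsilon<\log d$, so $L=O(\log(cd))$. We absorb this logarithm by saving a factor $d$ in $\beta^2$.

Let $\cV_1\subset\cV$ be the class in which only the first row of $B$ may be nonzero. For $\cV_1$, the proof of Lemma~\ref{lem:reg} has $p=3d$, so it needs \eqref{eq:beta} only with $d$ in place of $d^2$. We may thus take $\beta=cH\sqrt{d\iota}$. With probability at least $1-\delta$, both this version of the lemma and \eqref{eq:basic} hold for the following algorithm, and we assume that they do.

\paragraph{Exploration Phase.}
After seeing $s_1^k$, choose vectors $(u_h,x_h)_{h\in[H]}$ to maximize $W_1(s_1^k)$, where $W_{H+1}=0$ and
\[
W_h(s)=\max_a\big[\ip{\phi(s,a)}{u_h}+|\ip{\phi(s,a)}{x_h}|\big]_0^H,
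\]
subject to $\|u_h-\widehat w_h^k(W_{h+1})\|_{\Lambda_h^k}\le\beta/2$ and $\|x_h\|_{\Lambda_h^k}\le\beta/2$. Then act greedily. The feasible set is compact and contains $0$, and every feasible $W_h$ is in $\cV_1$.

\paragraph{Planning Phase.}
Plan as before, but with $Q_h=[r_h+\widehat P_h^{K+1}V_{h+1}]_0^H$, so that $V_h\in\cV_1$.

\paragraph{Analysis.}
Every feasible point satisfies $\ip{\phi}{u_h}+|\ip{\phi}{x_h}|\le P_hW_{h+1}+\frac32b_h^k$. As in Lemma~\ref{lem:compare}(a), the optimal value in episode $k$ is therefore at most $\frac32\EE_k[X_k\mid s_1^k]$.

Given a linear reward $r$, let $x_h=\widehat w_h^{K+1}(V_{h+1})-w_h(V_{h+1})$ be the planner's regression error. Define $G_{H+1}=0$ and
\[
G_h(s)=\max_a\min\big\{H,\ P_hG_{h+1}+|\ip{\phi}{x_h}|\big\}(s,a).
\]
The argument for Lemma~\ref{lem:compare}(b), with $|\ip{\phi}{x_h}|$ in place of $\frac32b_h^{K+1}$, gives $|V_h-V_h^\sigma|\le G_h$ for $\sigma\in\{\pi,\pi^*\}$.

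Moreover, $G$ is feasible in every episode $k$, with these $x_h$ and $u_h=w_h(G_{h+1})$. The constraint on $u_h$ is Lemma~\ref{lem:reg} for $G_{h+1}\in\cV_1$, and $\|x_h\|_{\Lambda_h^k}\le\|x_h\|_{\Lambda_h^{K+1}}\le\beta/2$. So for every $s$, the optimal value at initial state $s$ is at least $G_1(s)$. By \eqref{eq:basic},
\[
\gap(r)\le2\,\EE_{s\sim\nu}G_1(s)\le3\min_{k\le K}\EE_kX_k=O\Big(\varepsilon\sqrt{\frac{\log(cd)}{cd}}\Big),
\]
which is at most $\varepsilon$ for large $c$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $e_0,\dots,e_{d-1}$ be the standard basis and $J=\lfloor\log_2\beta\rfloor$. The initial state is $s^+$ with probability $2\varepsilon$, and $s^-$ otherwise. The actions are the pairs $(i,t)$ with $i\in[d-2]$ and $t\in\{2^{-J},\dots,2^{-1}\}$, in increasing lexicographic order, followed by one more action $a^*$. Set
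\[
\phi(s^+,(i,t))=\tfrac12e_0+te_i,\qquad\phi(s^+,a^*)=\tfrac12(e_0+e_{d-1}),\qquad\phi(s^-,\cdot)=\tfrac12e_0 .
\]
Let $\mu_1$ put mass $2e_0$ on $s^-$, and let $\eta_1=2e_{d-1}$. Assumption~\ref{asmp} holds, and the reward is $1$ at $(s^+,a^*)$ and $0$ elsewhere.

With or without the cap, the explorer maximizes $\min\{1,2b\}$ and the planner maximizes $\min\{1,r+b\}$, where $b$ is the current bonus. By Cauchy--Schwarz,
\begin{equation}\label{eq:live}
b(s^+,(i,t))\ge\beta t/\sqrt{\Lambda_{ii}} .
\end{equation}
Call an action \emph{live} if its bonus at $s^+$ is at least $1/2$. An action that ceases to be live never becomes live again. Consider the period before any action with $i=d-2$ is played at $s^+$. In this period $(d-2,1/2)$ has bonus at least $1$ by \eqref{eq:live}, so at $s^+$ the explorer plays the first live action.

After $n$ plays at $s^+$ an action has $b<\beta/\sqrt n$, so none is played there more than $5\beta^2$ times. When the turn of $(i,t)$ comes, we therefore have
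\[
\Lambda_{ii}\le1+5\beta^2t^2\big(\tfrac14+\tfrac1{16}+\cdots\big)\le3\beta^2t^2,
\]
using $\beta t\ge1$. By \eqref{eq:live}, the action stays live until $\Lambda_{ii}>4\beta^2t^2$, which takes more than $\beta^2$ plays. Hence the period contains more than $N=(d-3)J\beta^2$ visits to $s^+$, unless exploration ends first.

The expected number of visits is $2\varepsilon K\le N/4$. By Markov's inequality, exploration ends within the period with probability at least $3/4$. The planner then gives $(d-2,1/2)$ the largest possible value, $1$. It therefore chooses an action preceding $a^*$ at $s^+$, and $\gap(r)=2\varepsilon$. \qed

\end{document}
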